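# Two Convergence Windows for Interacting Metropolis Annealing on Finite Landscapes

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the annealed interacting Metropolis model of Del Moral and Doucet on a finite state space, with distinct energies and lazy kernels. Let $\beta_n$ be the inverse temperature and $N_n$ the population size. For regular monotone schedules with bounded increments, we prove that the time-averaged population concentrates on the global minimum of every landscape of critical depth at most $d$ if and only if one of two conditions holds. Either $\beta_n\ll N_n=e^{o(\beta_n)}$ and $\sum_n N_ne^{-d\beta_n}=\infty$, or $\beta_nN_n\gg e^{d\beta_n}$. In the second case linear cooling is allowed. Between the two windows no such schedule works for all landscapes, because a wide well can capture the population although a lower one exists. The same two windows govern the equilibrium at low temperature. In particular, adding particles can move the equilibrium from the right minimum to a wrong one, and then back. The results hold for every unbiased selection rule with conditionally independent draws.

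**Key words:** Interacting particle systems, Metropolis algorithm, simulated annealing, sequential Monte Carlo, Feynman–Kac formulae, critical depth.

**MSC (2020):** 65C35, 65C05, 60J10, 60K35.

## 1 Introduction

Simulated annealing looks for the minimum of an energy function $H$ by running a Metropolis chain whose inverse temperature $\beta_n$ increases to infinity. For a reversible proposal on a finite state space, Hajek's theorem [14] describes when it succeeds. The chain converges in probability to the global minima if and only if $\sum_n e^{-d^*\beta_n}=\infty$, where $d^*$ is the largest depth of a non-global well. This forces very slow cooling.

Del Moral and Doucet [6] replaced the accept/reject step by a selection among $N$ particles, with the Metropolis ratio as fitness. Their model is the time-homogeneous case of the sequential Monte Carlo samplers of [7, 8]. For $N=\infty$ it approaches equilibrium at a rate that does not depend on the target, so the energy barriers seem to have disappeared. In [6, Section 1.2] they asked for the asymptotic behavior of the annealed particle model, which their estimates could not decide.

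We answer this question for finite landscapes with distinct energies, by determining the regular schedules that succeed on every landscape of a given critical depth. The answer is not monotone in the population size. Subexponential populations, if large compared with $\beta_n$, obey Hajek's criterion with time accelerated by the factor $N_n$. Populations larger than $e^{d^*\beta_n}/\beta_n$ allow even linear cooling. Populations of intermediate size can converge to a wrong minimum, however slow the cooling is.

The first part of this section describes the model and states the two main theorems. The second part discusses earlier work and gives an example.

We use the following notation. We write $1_A$ for an indicator function and $\log^+t=\max(\log t,0)$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on the model and on the number $b$ introduced below. We write $u\asymp v$ when $cv\le u\le Cv$. A quantity is *large* when it exceeds such a constant.

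### 1.1 Description of the model and statement of the main results

A *model* consists of the following data.

- A finite set $S$ with at least two points, and a positive measure $\nu$ on $S$.
- Two Markov kernels $K,L$ on $S$. We assume that $K$ is irreducible, that $K(x,x)>0$ for all $x$, and that the conditions $K(x,y)>0$, $K(y,x)>0$ and $L(y,x)>0$ are equivalent. When they hold we write $x\sim y$. Paths and connectedness refer to this relation.
- A one-to-one function $H:S\to\mathbb R$, normalized so that its minimum is $H(x_*)=0$.

We put
$$\bar H=\max H,\qquad \delta=\min_{x\ne y}|H(x)-H(y)|,\qquad \kappa=\min_{x\sim y}K(x,y),$$
and we let $\mathcal M$ be the set of local minima of $H$. The critical depth $d^*$ is the smallest number such that every $x$ is joined to $x_*$ by a path on which $H\le H(x)+d^*$. If $\mathcal M=\{x_*\}$ then $d^*=0$. Otherwise $d^*\ge\delta$.

A *schedule* is a pair of nondecreasing sequences $\beta_n>0$ and $N_n\in\{1,2,\dots\}$ such that, for some $b<\infty$,
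$$\beta_{n+1}\le\beta_n+b,\qquad N_{n+1}\le e^bN_n.$$
Following [7], the generalized Metropolis ratio between the successive targets $\pi_n\propto e^{-\beta_nH}\nu$ is
$$G_n(x,y)=g(x,y)\,e^{\beta_nH(x)-\beta_{n+1}H(y)},\qquad g(x,y)=\frac{\nu(y)L(y,x)}{\nu(x)K(x,y)}.\tag{1}$$

The configuration at time $n$ is $\xi_n=(U_n^1,\dots,U_n^{N_n})$. During mutation, each particle independently proposes a state $V_n^i$ with law $K(U_n^i,\cdot)$ and receives the weight $G_n^i=G_n(U_n^i,V_n^i)$. During selection we draw indices $I^1,\dots,I^{N_{n+1}}$ and set $U_{n+1}^j=V_n^{I^j}$. Given the past and the proposals, the indices are independent and satisfy
$$\sum_j\mathbb P(I^j=i)=N_{n+1}\,\frac{G_n^i}{\sum_kG_n^k}.\tag{2}$$
Their laws may depend on the current pairs, their weights and $N_{n+1}$. This covers multinomial, stratified and residual selection. For constant $N$ it also covers the selection transitions (8) of [6].

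Let $X_n(x)$ be the number of particles at $x$, and put
$$\eta_n=X_n/N_n,\qquad \mathrm{err}_n=1-\mathbb E\,\eta_n(x_*).$$
We say that the algorithm *converges* if, for every initial configuration,
$$\frac1n\sum_{k<n}\mathrm{err}_k\longrightarrow0.$$

The infinite population model converges whenever $\beta_n\to\infty$. Indeed, by (1) its density with respect to $\pi_n$ is proportional to $L^nf_0$, where $f_0$ is the initial density, and $L^nf_0$ tends to a positive constant.

Fix $d>0$. We call a schedule *regular* if $\beta_n\to\infty$ and each of the sequences
$$\beta_{n+1}-\beta_n,\qquad N_n/\beta_n,\qquad (\log N_n)/\beta_n,\qquad \beta_nN_ne^{-d\beta_n}$$
has a limit in $[0,\infty]$. Examples are $\beta_n=t\log(n+2)$ with $t>0$, or $\beta_n=(n+1)^t$ with $0<t\le1$, together with $N_n=\lceil\beta_n^re^{a\beta_n}\rceil$ for $r,a\ge0$.

**Theorem 1.** *Let $d>0$ and consider a regular schedule. The algorithm converges on every model with $d^*\le d$ if and only if one of the following conditions holds:*

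*(I)* $\ N_n/\beta_n\to\infty$, $\ (\log N_n)/\beta_n\to0$ *and* $\ \sum_nN_ne^{-d\beta_n}=\infty$;

*(II)* $\ \beta_nN_ne^{-d\beta_n}\to\infty$.

*If neither holds, there is a three-point model with $K=L$ and $d^*\le d$ on which convergence fails for every selection rule satisfying (2).*

For a constant schedule $(\beta,N)$ we recover the model of [6]. It has a unique invariant law, because any constant configuration can be reached from any configuration. Let $\mathrm{err}(\beta,N)$ be the error under this law. The second theorem needs no regularity assumption.

**Theorem 2.** *Let $d>0$ and let $N=N(\beta)$ be any function with positive integer values. Then $\mathrm{err}(\beta,N)\to0$ as $\beta\to\infty$ on every model with $d^*\le d$ if and only if*
$$\min\Big\{\frac\beta N+\frac{\log N}\beta,\ \frac{e^{d\beta}}{\beta N}\Big\}\longrightarrow0.$$

Both theorems rest on three results about individual models. Theorem 3 gives an exact series criterion for $8\bar H\beta_n/\kappa\le N_n\le e^{\delta\beta_n/4}$, with convergence in probability. Theorem 4 gives a non-asymptotic bound for large populations. It also shows that $d^*$ is the critical exponent of $N$ for convergence in a time independent of the temperature. Theorem 5 gives conditions under which intermediate populations select a well by its width.

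### 1.2 Notes and contents

The closest earlier result is the time-uniform estimate of [6]. In the form given in Section 1.2 of that article, it is informative when $N\gg e^{8\beta\bar H}$. Recent time-uniform estimates such as [9] are much more general, but they concern the limit $N\to\infty$ for a fixed model. The annealed algorithm (1) was proposed in [7] and tested there with linear cooling. Its convergence was left open.

Annealed Feynman–Kac flows with an infinite population are analyzed by Del Moral and Miclo [11, 12]. Giraud and Del Moral [13] treat annealed particle models under contraction conditions on the mutation kernels. Cerf [2, 3] proves convergence of genetic algorithms above a fixed critical population size. In those algorithms selection acts on the energy, whereas here it acts on the energy increment, and no fixed size works for all models. It is also known that large populations can slow down certain evolutionary algorithms [4]. We know of no earlier characterization of the admissible population sizes for the interacting Metropolis model.

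Here is an informal explanation of the two windows.

- In a small population, a particle that moves downhill becomes the parent of everybody. Different wells hardly ever compete, and the population behaves like a single fast Metropolis chain.
- In a very large population, the particles fill each well up to its rim and overflow towards $x_*$.
- In between, several wells stay occupied but rarely communicate. The finite size acts as an absorbing boundary, and the well that loses the smallest fraction of its proposals outgrows the others.

The idea of replacing a finite population by a cutoff is that of Brunet and Derrida [1]. The preference for wide wells resembles the "survival of the flattest" [15], but here it is a finite size effect that the infinite population model does not have. Identity (5) below combines the inversion formula of [6] with the usual unbiasedness of unnormalized particle measures [10]. The balance across cuts in Section 3 is in the spirit of Connors and Kumar [5].

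As an example, let $K=L$ be the lazy simple random walk on a cycle of seven points, with $\nu$ uniform, and let $\theta>0$ be small. Give four consecutive points, forming a set $W$, distinct energies in $(0,\theta/3]$. Give their two outer neighbors the energies $1$ and $1-\theta/3$. The last point is $x_*$. Take $N=\lceil e^{a\beta}\rceil$. By Theorems 3, 5 and 4, as $\beta\to\infty$ the equilibrium concentrates

- on $x_*$ if $0<a<\delta/4$;
- on $W$, which does not contain $x_*$, if $1-\theta<a<1-2\theta/3$;
- on $x_*$ again if $a>d^*$.

Our results also contribute to the comparison with independent chains that was begun in [6]. For one of $N$ independent Metropolis chains to reach $x_*$ in bounded time, $(\log N)/\beta$ must be asymptotically at least the smallest *total* ascent of a path to $x_*$. On a descending staircase of $k$ wells of equal depth this is $kd^*$. By Theorem 4, any exponent above $d^*$ is enough for the interacting model.

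We do not treat ties between energies, and we do not classify the individual models between the two windows. In window (II) we only prove convergence of time averages.

Section 2 contains the Feynman–Kac estimates. Section 3 treats small populations and Section 4 treats exponential populations. Theorems 1 and 2 are proved in Section 5.

## 2 Feynman–Kac estimates

This section collects estimates on the weights. The first lemma shows that the mean weight cannot often be large. The second describes how a group of particles travels along a path while the mean weight stays small.

We write $\mathbb P_n,\mathbb E_n$ for conditioning on the past up to $\xi_n$. We write $\mathbb P_n^+,\mathbb E_n^+$ when the proposals at time $n$ are also given. Over a bounded number of steps, $\beta_n$ and $\log N_n$ change by a bounded amount, which only affects constants. We use this without further comment. In particular $G_n(x,y)\asymp e^{-\beta_n(H(y)-H(x))}$.

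If $\Sigma$ is a sum of independent $[0,1]$-valued variables with mean $\mu$, the Chernoff and Paley–Zygmund inequalities give, for $0<t<1$,
$$\mathbb P(\Sigma\le(1-t)\mu)\le e^{-t^2\mu/2},\qquad \mathbb P(\Sigma\ge\mu/2)\ge\tfrac18\min(1,\mu).\tag{3}$$

Let $w_n(y)$ be the total weight of the proposals made to $y$, and let $\bar G_n=w_n(S)/N_n$. Under $\mathbb P_n^+$, the number of children of a family of pairs with total weight $w$ is a sum of independent Bernoulli variables. By (2), its mean lies between $w/\bar G_n$ and $e^bw/\bar G_n$.

Let $\Omega_n$ be the event that at least $\kappa N_n/2$ particles propose to stay where they are. Then
$$\mathbb P_n(\Omega_n^c)\le e^{-\kappa N_n/8},\qquad\text{and}\qquad \bar G_n\ge\tfrac\kappa2e^{-b\bar H}\min g\quad\text{on }\Omega_n.\tag{4}$$

For a function $f$ on $S$ put
$$T_n(f)=\sum_ie^{\beta_nH(U_n^i)}f(U_n^i),\qquad \widehat T_n(f)=\sum_ie^{\beta_nH(U_n^i)}g(U_n^i,V_n^i)f(V_n^i).$$
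Let $Q(x,y)=\nu(y)L(y,x)/\nu(x)$. From (1) and (2) we obtain
$$\mathbb E_n^+T_{n+1}(f)=\frac{N_{n+1}}{w_n(S)}\,\widehat T_n(f),\qquad \mathbb E_n\widehat T_n(f)=T_n(Qf).\tag{5}$$

We will also use the following elementary fact. If $v_n\ge0$, $\gamma_n\in[0,1]$ and $\sum\gamma_n=\infty$, then
$$v_{n+1}\le(1-\gamma_n)v_n+o(\gamma_n)\quad\Longrightarrow\quad v_n\to0.\tag{6}$$

**Lemma 1.** *If $N_k\ge\beta_k$ for all $k$, then $\sum_{k<n}\mathbb E\log^+\bar G_k\le C(n+\beta_0)$.*

*Proof.* Let $t_k=T_k(1)/N_k$, so that $1\le t_k\le e^{\beta_k\bar H}$. By (5), $\bar G_k\,\mathbb E_k^+t_{k+1}\le Ct_k$. Jensen's inequality gives
$$\mathbb E\log\bar G_k\le C+\mathbb E\log t_k-\mathbb E\log t_{k+1}.$$
Hence $\sum_{k<n}\mathbb E\log\bar G_k\le Cn+\beta_0\bar H$. We always have $\bar G_k\ge ce^{-\beta_k\bar H}$. By (4), the negative part of $\log\bar G_k$ therefore has mean at most $C+C(1+\beta_k)e^{-\kappa N_k/8}\le C$. ∎

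**Lemma 2.** *Let $y_0,\dots,y_q$ be a path with $q<|S|$, and let $w>0$ and $A\ge1$. Put*
$$\mu_j=\frac{w_{n+j}(y_j)}{\bar G_{n+j}},\qquad \Pi_j=\prod_{i=0}^j\max(1,\bar G_{n+i}),\qquad M=\frac wA\min_{j<q}e^{-\beta_n(H(y_j)-H(y_0))},$$
*with $M=\infty$ if $q=0$. Suppose that $w_n(y_0)\ge w$. Then, with $\mathbb P_n^+$-probability at least $1-Ce^{-cM}$,*
$$\Pi_q>A\qquad\text{or}\qquad\mu_q\ge\frac{cw}A\,e^{-\beta_n(H(y_q)-H(y_0))}.$$

*Proof.* We show by induction that, outside an event of probability $Ce^{-cM}$, either $\Pi_j>A$ or
$$\mu_j\ge c\,w\,e^{-\beta_n(H(y_j)-H(y_0))}/\Pi_j.$$
This holds for $j=0$. Suppose that it holds for some $j<q$ and that $\Pi_j\le A$. Then $\mu_j\ge cM$. By two applications of (3), except with probability $2e^{-cM}$, at least $\mu_j/2$ particles are placed at $y_j$ and at least $\kappa\mu_j/4$ of them propose $y_{j+1}$. In that case $w_{n+j+1}(y_{j+1})\ge c\mu_je^{-\beta_n(H(y_{j+1})-H(y_j))}$, which gives the claim for $j+1$. ∎

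Note that $\mu_j\le N_{n+j}$ always holds.

## 3 Small populations

In this section we assume that $\beta_n$ is large and that
$$8\bar H\beta_n/\kappa\le N_n\le e^{\delta\beta_n/4}.\tag{7}$$
Then $\mathbb P_n(\Omega_n^c)\le e^{-\beta_n\bar H}$, and $N_n^3e^{-\delta\beta_n}$ is small. We first show that the population usually occupies a single local minimum. We then estimate the probabilities of moving between wells, and we deduce the series criterion.

### 3.1 Collapse of the population

A configuration is *settled* if all its particles lie in $\mathcal M$. We denote by $Y_n$ the occupied state of highest energy.

**Lemma 3.** *Let $x=Y_n$.*

*(a) If $H(y)>H(x)$, then $\mathbb P_n(X_{n+1}(y)>0)\le CX_n(x)e^{-\beta_n(H(y)-H(x))}$. If $x\notin\mathcal M$, the factor $X_n(x)$ can be omitted. If $y\in\mathcal M$, the probability is zero.*

*(b) If $\xi_n$ is not settled, then with probability at least $\kappa/2$ all selected moves go strictly downhill.*

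*(c) If $\xi_n$ is settled, then with probability at least $1-CN_ne^{-\delta\beta_n}$ all selected proposals are proposals to stay.*

*Proof.* Write $\beta=\beta_n$ and $N=N_n$.

(a) The particles below $x$ are lower by at least $\delta$, and $Ne^{-\delta\beta}\le1$. Thus $w_n(y)\le CX_n(x)e^{-\beta(H(y)-H(x))}$, and (4) gives the first bound.

If some particle proposes a downhill move, then $w_n(S)\ge ce^{\delta\beta}$. The mean number of particles placed at $y$ is then at most $CN^2e^{-\delta\beta}e^{-\beta(H(y)-H(x))}$. If $x\notin\mathcal M$, the probability that no downhill move is proposed is at most $(1-\kappa)^{X_n(x)}$. Since $k(1-\kappa)^k$ is bounded, the second claim follows. The third holds because a local minimum has no lower neighbor.

(b) A downhill move is proposed with probability at least $\kappa$. The other kinds of moves have total weight at most $CN$. So one of them is then selected with probability at most $CN^2e^{-\delta\beta}\le1/2$.

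(c) All other proposals go uphill and have weight at most $Ce^{-\delta\beta}$. Apply (4). ∎

**Lemma 4.** *If $\beta_n\to\infty$, then $\mathbb P(\xi_n\text{ is not settled})\to0$. For a constant schedule in equilibrium, this probability is at most $CNe^{-\delta\beta}$.*

*If $\beta_n\to\infty$, $\beta_{n+1}-\beta_n\to0$ and $\sum N_n^{-2}=\infty$, then with probability tending to one all particles occupy the same local minimum.*

*Proof.* Let $\alpha_n=\mathbb P(\xi_n\text{ is not settled})$. Each step of the kind described in Lemma 3(b) lowers $H(Y_n)$. Hence a settled configuration is reached within $|S|$ steps with probability at least $c$. Together with Lemma 3(c), this gives
$$\alpha_{n+|S|}\le(1-c)\alpha_n+CN_ne^{-\delta\beta_n},$$
and the first two assertions follow.

For the last one, order $\mathcal M$ by increasing $L(m,m)$, breaking ties by decreasing $H(m)$. For large $n$, the function
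$$K(m,m)G_n(m,m)=L(m,m)e^{-(\beta_{n+1}-\beta_n)H(m)}$$
is nondecreasing in this order. It suffices to prove that $\mathbb P(0<\eta_n(B)<1)\to0$ for each initial segment $B$.

Suppose that $\xi_n$ is settled and that $y=\eta_n(B)\in(0,1)$. Write $N=N_n$. Let $\omega_i=G_n^i1_{\{V_n^i=U_n^i\}}$. These variables are independent and bounded, with means and variances $\asymp1$. Let $Z$ and $Z'$ be their sums over the particles inside and outside $B$. With the convention $0/0=0$, put
$$\vartheta=\frac Z{Z+Z'},\qquad \bar\vartheta=\frac{\mathbb E_nZ}{\mathbb E_n(Z+Z')},\qquad v=\frac{\bar\vartheta(1-\bar\vartheta)}N.$$
Then $\bar\vartheta\le y$, $\bar\vartheta\asymp y$ and $1-\bar\vartheta\asymp1-y$. In particular $cN^{-2}\le v\le N^{-1}$.

We first bound the mean of $\vartheta$. Given $\omega_i>0$, the sum $\Sigma=Z+Z'$ is at least $c$, has mean $\mathbb E_n(Z+Z')+O(1)$ and has variance $O(N)$. It exceeds $cN$ outside an event of probability $Ce^{-cN}$. The identity
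$$\mathbb E[1/\Sigma]=1/\mathbb E\Sigma+\mathbb E[(\Sigma-\mathbb E\Sigma)^2/\Sigma]/(\mathbb E\Sigma)^2$$
then gives
$$\mathbb E_n\frac{\omega_i}{Z+Z'}=\frac{\mathbb E_n\omega_i}{\mathbb E_n(Z+Z')}\big(1+O(1/N)\big).$$
Summing over the particles in $B$ gives $\mathbb E_n\vartheta-\bar\vartheta\le C\bar\vartheta/N$. Summing over the others gives $\mathbb E_n\vartheta-\bar\vartheta\le C(1-\bar\vartheta)/N$. Hence $\mathbb E_n\vartheta\le\bar\vartheta+Cv$.

Next, $\zeta=(1-\bar\vartheta)Z-\bar\vartheta Z'$ is a centered sum of independent bounded variables, with variance $\asymp N^2v\ge c$. Thus $\mathbb E_n\zeta^4\le C(\mathbb E_n\zeta^2)^2$. By the Paley–Zygmund inequality, $|\zeta|\ge cN\sqrt v$ with probability at least $c$, and on that event $|\vartheta-\bar\vartheta|\ge c\sqrt v$. Since $e^{-t}\ge1-t+\frac13\min(1,t^2)$, for a large fixed $\Gamma$ and large $N$ we get
$$\mathbb E_ne^{-\Gamma(\vartheta-\bar\vartheta)}\ge1-C\Gamma v+c\min(1,\Gamma^2v)\ge1+v.$$
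Moreover $\mathbb E_n^+\eta_{n+1}(B)=Z/w_n(S)\le\vartheta$. By Jensen's inequality,
$$\mathbb E_ne^{-\Gamma\eta_{n+1}(B)}\ge e^{-\Gamma y}+cN^{-2}.$$

Define $\Psi_n=2$ if $\xi_n$ is not settled, $\Psi_n=2-e^{-\Gamma\eta_n(B)}$ if $\xi_n$ is settled and $0<\eta_n(B)<1$, and $\Psi_n=0$ otherwise. The last display and Lemma 3(c) give
$$\mathbb E\Psi_{n+1}\le\mathbb E\Psi_n-cN_n^{-2}(\mathbb E\Psi_n-2\alpha_n)+CN_ne^{-\delta\beta_n}.$$
Since $\alpha_n\to0$ and $N_n^3e^{-\delta\beta_n}\to0$, (6) shows that $\mathbb E\Psi_n\to0$. ∎

### 3.2 A series criterion

Let $\sigma_n$ be the first time $k\ge n$ at which $\xi_k$ is settled. It is almost surely finite by Lemma 3(b).

Let $A$ be a nonempty proper subset of $\mathcal M$. Let $\mathcal B$ be the set of states from which a strictly decreasing path, possibly of length zero, leads to $A$. Then $\mathcal B\cap\mathcal M=A$, and every edge from $\mathcal B$ to its complement goes downhill. Among these edges choose $x_A\sim y_A$, with $x_A\in\mathcal B$ and $y_A\notin\mathcal B$, so that $s_A=H(x_A)$ is minimal. Let $m_A\in A$ be the endpoint of a decreasing path from $x_A$.

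Then $s_A\ge H(m_A)+\delta$, and every path between $A$ and $\mathcal M\setminus A$ visits a state of energy at least $s_A$.

**Lemma 5.** *Suppose that $\xi_n$ is settled.*

*(a) For every value $s$ of $H$, with $m=Y_n$,*
$$\mathbb P_n\Big(\max_{n\le k\le\sigma_{n+1}}H(Y_k)\ge s\Big)\le CX_n(m)\,e^{-\beta_n(s-H(m))}.$$

*(b) With probability at least $cX_n(m_A)e^{-\beta_n(s_A-H(m_A))}$, no particle lies in $A$ at time $\sigma_{n+1}$.*

*Proof.* (a) We may assume that $H(m)<s$. Put $\widetilde H=H+\frac\delta41_{\mathcal M}$, and let $i(x)$ be the number of states higher than $x$. Define
$$\Theta_k(x)=\Gamma^{i(x)}e^{-\beta_k(s-\widetilde H(x))}\quad\text{if }H(x)<s,\qquad \Theta_k(x)=1\quad\text{otherwise}.$$
This function is nonincreasing in $k$.

Suppose that $\xi_k$ is not settled and that $x=Y_k$ has energy less than $s$. By Lemma 3(a) and (7), $Y_{k+1}$ equals a given higher state $y$ with probability at most $Ce^{-\beta_k(H(y)-\widetilde H(x))}$, and such a state is not in $\mathcal M$. By Lemma 3(b), $Y_{k+1}=x$ with probability at most $1-\kappa/2$. Therefore
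$$\mathbb E_k\Theta_{k+1}(Y_{k+1})\le\Theta_k(x)\Big(\frac C\Gamma+1-\frac\kappa2+\Gamma^{|S|}e^{-3\delta\beta_k/4}\Big)\le\Theta_k(x),$$
for a large fixed $\Gamma$ and large $\beta_k$. The three contributions come from higher, equal and lower values of $Y_{k+1}$.

If $\xi_{n+1}$ is settled, then $H(Y_{n+1})\le H(m)<s$. By optional stopping, the probability in (a) is thus at most
$$\mathbb E_n[\Theta_n(Y_{n+1});\ \xi_{n+1}\text{ is not settled}].$$
By Lemma 3(a), the states higher than $m$ contribute at most $CX_n(m)e^{-\beta_n(s-H(m))}$. By Lemma 3(c), the other states contribute at most $CN_ne^{-3\delta\beta_n/4}e^{-\beta_n(s-H(m))}$.

(b) Let $m_A=x_0,\dots,x_q=x_A$ be an increasing path. Consider a time $k$ and an index $j<q$. Suppose either that $j=0$ and $\xi_k$ is settled, or that $j\ge1$ and exactly one particle lies outside $\mathcal M$, at $x_j$. Let $P$ be the number of particles at $x_j$ that propose $x_{j+1}$.

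On $\{P\ge1\}\cap\Omega_k$ no downhill move is proposed, so $\bar G_k\asymp1$. The mean number of particles placed outside $\mathcal M$ is then at most $CN_ke^{-\delta\beta_k}\le1/2$. The mean number placed at $x_{j+1}$ is at least $cPe^{-\beta_k(H(x_{j+1})-H(x_j))}$. Also $\mathbb E_k[P;\Omega_k]\ge\kappa X_k(x_j)/2$. By independence of the draws, with probability at least
$$cX_k(x_j)e^{-\beta_k(H(x_{j+1})-H(x_j))}$$
exactly one particle lies outside $\mathcal M$ at time $k+1$, and it is at $x_{j+1}$.

Multiplying these bounds brings a single particle to $x_A$ with the probability stated in (b). With probability at least $\kappa$ it then proposes $y_A$, and this is the only downhill proposal. As in the proof of Lemma 3(b), the whole population is then placed at $y_A$ with probability at least $1/2$. From there, with probability at least $c$, only downhill moves are selected until the configuration is settled. Such moves cannot enter $\mathcal B$. ∎

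Let $\tau$ be either $\infty$ or the first time at which $H(Y_n)$ reaches a given level. Put
$$p_n(A)=\mathbb P(\sigma_n<\tau,\ X_{\sigma_n}(A)>0),\qquad u_n(m)=\mathbb E[\eta_n(m);\ \sigma_n=n<\tau],\qquad f_n(m)=e^{\beta_nH(m)}u_n(m).$$
If $\xi_n$ is not settled, then $\sigma_{n+1}=\sigma_n$. If it is settled and meets $A$, we apply Lemma 5(b). If it is settled and misses $A$, we apply Lemma 5(a) with $s=s_A$. This gives the balance inequality
$$p_{n+1}(A)-p_n(A)\le N_ne^{-\beta_ns_A}\Big(-cf_n(m_A)+C\sum_{m\in\mathcal M\setminus A}f_n(m)\Big).\tag{8}$$

Starting from a proper subset $A_1$ of $\mathcal M$, define $m_j=m_{A_j}$, $s_j=s_{A_j}$ and $A_{j+1}=A_j\setminus\{m_j\}$, until the set is empty.

**Lemma 6.** *Let $2\le J\le|A_1|+1$, let $h_1\le\dots\le h_{J-1}$, and let $D\ge\max_{j<J}(s_j-h_j)$. For a large fixed $\Gamma$, the sequence*
$$v_n=\sum_{j<J}\Gamma^{-j}e^{-\beta_n(D-s_j+h_j)}p_n(A_j)$$
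*satisfies*
$$v_{n+1}-v_n\le N_ne^{-\beta_nD}\Big(-c\sum_{j<J}e^{-\beta_nh_j}f_n(m_j)+Ce^{-\beta_nh_1}\sum_{m\in\mathcal M\setminus A_1}f_n(m)\Big).$$

*Proof.* The coefficients in $v_n$ are nonincreasing in $n$, so we may add the inequalities (8) with these coefficients. We have $\mathcal M\setminus A_j=(\mathcal M\setminus A_1)\cup\{m_1,\dots,m_{j-1}\}$. After factoring out $N_ne^{-\beta_nD}$, the coefficient of $f_n(m_i)$ is
$$-c\,\Gamma^{-i}e^{-\beta_nh_i}+C\sum_{i<j<J}\Gamma^{-j}e^{-\beta_nh_j}\le\Gamma^{-i}e^{-\beta_nh_i}\Big(-c+\frac C{\Gamma-1}\Big).$$
It remains to take $\Gamma$ large. ∎

**Theorem 3.** *Suppose that $\beta_n\to\infty$, that $\beta_{n+1}-\beta_n$ has a limit, and that (7) holds for large $n$. Then, for every initial configuration,*
$$\mathrm{err}_n\to0\quad\Longleftrightarrow\quad\sum_nN_ne^{-d^*\beta_n}=\infty.$$
*If the series converges, then with positive probability $x_*$ is occupied only finitely often.*

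*For a constant schedule satisfying (7) with $\beta$ large, $\mathrm{err}(\beta,N)\le CNe^{-\delta\beta}$.*

*Proof.* If $d^*=0$, the series diverges and everything follows from Lemma 4. So assume that $d^*\ge\delta$.

*The series diverges.* By (7), $N_ne^{-d^*\beta_n}\le e^{-3\delta\beta_n/4}\le N_n^{-2}$. Hence $\sum N_n^{-2}=\infty$ and the limit of $\beta_{n+1}-\beta_n$ is zero, so Lemma 4 applies in full.

Take $\tau=\infty$ and $A_1=\mathcal M\setminus\{x_*\}$. Let $J$ be the smallest index such that $p_n(A_J)\to0$, with $p_n(\emptyset)=0$. By Lemma 4 it suffices to show that $J=1$. Suppose that $J>1$, and apply Lemma 6 with
$$h_j=\min_{j\le i<J}H(m_i),\qquad D=\max_{j<J}(s_j-h_j).$$
Every $m\in A_j$ is joined to $x_*$ by a path on which $H\le H(m)+d^*$, so $s_j\le H(m)+d^*$. Thus $\delta\le D\le d^*$. Since $h_j\le H(m_j)$, $h_1\ge\delta$ and $f_n(x_*)\le1$, we get
$$v_{n+1}-v_n\le N_ne^{-\beta_nD}\Big(-c\sum_{j<J}u_n(m_j)+Ce^{-\delta\beta_n}\Big).$$
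By Lemma 4 and the definition of $J$,
$$v_n\le Cp_n(A_1)\le C\sum_{j<J}u_n(m_j)+o(1).$$
Hence (6) gives $v_n\to0$. For an index $j<J$ with $s_j-h_j=D$ this means that $p_n(A_j)\to0$, a contradiction.

*The series converges.* Choose a state $m_0$ that attains the critical depth, and put $s=H(m_0)+d^*$. The state $m_0$ is a local minimum, since a lower neighbor would have a larger depth. The component $\mathcal C$ of $m_0$ in $\{H<s\}$ does not contain $x_*$.

For large $n_0$, all particles are at $m_0$ at time $n_0$ with positive probability. Condition on this event, and let $\tau$ be the first later time at which $H(Y_n)\ge s$. Before $\tau$ all particles lie in $\mathcal C$.

Take $A_1=(\mathcal M\cap\mathcal C)\setminus\{m_0\}$. Then $s_j<s$ for all $j$. Apply Lemma 6 with $J=|A_1|+1$, $h_j=0$ and $D=s$, and sum over $n$. Since $v_{n_0}=0$ and $v_n\ge0$,
$$\sum_{n\ge n_0}N_ne^{-\beta_ns}\sum_{m\in\mathcal M}f_n(m)\le C\sum_{n\ge n_0}N_ne^{-\beta_ns}f_n(m_0)\le C\sum_{n\ge n_0}N_ne^{-d^*\beta_n}.$$
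This is trivially true if $A_1$ is empty. Decompose $\{\tau<\infty\}$ according to the last settled time before $\tau$. By Lemma 5(a), its probability is at most $C$ times the left-hand side. This is less than one when $n_0$ is large.

*Equilibrium.* Take $\tau=\infty$ and $A_1=\mathcal M\setminus\{x_*\}$. The left-hand side of (8) vanishes, so $f(m_j)\le C(1+\sum_{i<j}f(m_i))$. By induction $f(m_j)\le C$, and hence $u(m_j)\le Ce^{-\delta\beta}$. We conclude with Lemma 4. ∎

## 4 Exponential populations

We now drop assumption (7). The first subsection shows that a large population cannot stay away from $x_*$ without producing large mean weights, which Lemma 1 forbids. The second shows that a somewhat smaller population can be trapped.

### 4.1 A convergence theorem

Put
$$\lambda_n=\min\big\{\beta_n,\ \log^+(\beta_nN_ne^{-d^*\beta_n})\big\}.$$

**Lemma 7.** *Suppose that $N_n\ge\beta_n$, that $\lambda_n$ is large, and that $\eta_n(x)\ge1/\lambda_n$ for some $x\ne x_*$. Then*
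$$\mathbb E_n\sum_{j<|S|}\log^+\bar G_{n+j}\ge c\lambda_n.$$

*Proof.* Write $\beta,N,\lambda$ for $\beta_n,N_n,\lambda_n$, and let $\log\Pi$ be the sum in the statement. The symbol $o(1)$ refers to $\lambda\to\infty$. Since $e^\lambda\le N^2$, the number $X_n(x)\ge N/\lambda$ is large. The proposals to stay at $x$ therefore give $w_n(x)\ge cN/\lambda$ with probability $1-o(1)$.

Choose a self-avoiding path $x=y_0,\dots,y_q=x_*$ on which $H\le H(x)+d^*$. Let $y_t$ be its highest point, so that $t<q$, and put $D=H(y_t)-H(x)\le d^*$. All other points of the path are lower than $y_t$ by at least $\delta$. Recall also that $H(x)\ge\delta$.

*First case: $N\ge e^{\beta(D+\delta/2)}$.* Apply Lemma 2 to the whole path with $A=e^{\delta\beta/4}$. Then $M\ge ce^{\delta\beta/4}/\beta$. The second alternative of the lemma would give $\mu_q\ge cNe^{3\delta\beta/4}/\beta>N_{n+q}$, which is impossible. Hence $\log\Pi\ge\delta\beta/4\ge\delta\lambda/4$ with probability $1-o(1)$.

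*Second case: $N<e^{\beta(D+\delta/2)}$.* Apply Lemma 2 to $y_0,\dots,y_t$ with $A=e^{\lambda/2}$. Since $Ne^{-\beta D}\ge e^\lambda/\beta$, we have $M\ge ce^{\delta\beta}/\beta^2$. So, with probability $1-o(1)$, either $\Pi>e^{\lambda/2}$ or
$$\mu_t\ge\frac{ce^{\lambda/2}}{\lambda\beta}\ge\frac\lambda\beta.$$
If the first event has probability at least $1/3$, we are done. Otherwise the second has probability at least $1/2$. By (3), the state $y_t$ is then occupied at time $n+t+1$ with probability at least $\lambda/(16\beta)$.

Given that $y_t$ is occupied, with probability at least $\kappa$ a particle there proposes $y_{t+1}$. This proposal has weight at least $ce^{\beta(H(y_t)-H(y_{t+1}))}$. Apply Lemma 2 at time $n+t+1$ to $y_{t+1},\dots,y_q$, with $A=e^{\delta\beta/4}$. Now $M\ge ce^{3\delta\beta/4}$. The second alternative would give
$$N_{n+q}\ge ce^{\beta(H(y_t)-\delta/4)}\ge ce^{\beta(D+3\delta/4)}\ge cNe^{\delta\beta/4},$$
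which is impossible. Altogether, $\log\Pi\ge\delta\beta/4$ with probability at least $c\lambda/\beta$. ∎

**Theorem 4.** *For every schedule with $N_k\ge\beta_k$ for all $k$, and for every initial configuration,*
$$\sum_{k<n}\lambda_k\,\mathrm{err}_k\le C(n+\beta_0).\tag{9}$$
*Consider in particular constant schedules with $\beta\to\infty$ and $(\log N)/\beta\to a>0$.*

- *If $a>d^*$, then $\frac1n\sum_{k<n}\mathrm{err}_k\le C_a(1/\beta+1/n)$ for large $\beta$ and all $n\ge1$.*
- *If $a<d^*$, there is an initial configuration from which, for each fixed $n$, the probability of visiting $x_*$ within $n$ steps tends to zero.*

*Proof.* When $\lambda_k$ is large, $1-\eta_k(x_*)\le|S|/\lambda_k$ unless the hypothesis of Lemma 7 holds. Hence, for every $k$,
$$\lambda_k\,\mathrm{err}_k\le C+C\sum_{j<|S|}\mathbb E\log^+\bar G_{k+j}.$$
Lemma 1 gives (9). If $a>d^*$, then $\lambda_k$ is of order $\beta$, which gives the first item.

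If $a<d^*$, start with all particles at a state $m_0$ that attains the critical depth. By (4) and induction on $k$,
$$\mathbb E[X_k(y);\ \Omega_0\cap\dots\cap\Omega_{k-1}]\le C^kNe^{-\beta(H(y)-H(m_0))}.$$
To reach $x_*$, some particle must visit a state of energy at least $H(m_0)+d^*$. Within $n$ steps this has probability at most $C^nNe^{-d^*\beta}+ne^{-\kappa N/8}$, which tends to zero. ∎

### 4.2 A trapping theorem

For $A\subset S$, let $\rho(A)$ be the spectral radius of the restriction of $L$ to $A$. It is also the spectral radius of the restriction $Q_A$ of $Q$. Fix a connected nonempty proper subset $W$ such that
$$\rho(W)>\rho(S\setminus W).\tag{10}$$
Choose $\rho'>\rho(S\setminus W)$, $\alpha\in(0,1)$ and $\theta_0>0$ so that
$$\gamma=\frac{e^{2b\theta_0}\rho'}{\alpha^2\rho(W)}<1.$$
These choices do not depend on $H$.

Let $D_W$ be the minimum of $H(y)-H(x)$ over the edges with $x\in W$ and $y\notin W$. We assume that, for some $\theta,\Lambda>0$ and all large $\beta_n$,
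$$\max_WH\le\theta\le\min\Big\{\theta_0,\frac{\bar H}{|S|+4}\Big\},\qquad e^{(\bar H-\theta)\beta_n}\le N_n\le\frac{\Lambda e^{D_W\beta_n}}{\beta_n}.\tag{11}$$
In this subsection $c$ and $C$ may also depend on $W$ and $\theta$.

Let $\varphi$ be a positive Perron eigenvector of $Q_W$, and let $\psi=\sum_{k\ge0}(Q_{S\setminus W}/\rho')^k1$. Extend both functions by zero. Then $\varphi+\psi\asymp1$ on $S$, $Q\varphi=\rho(W)\varphi$ on $W$, and $Q\psi\le\rho'\psi$ outside $W$. Put
$$r_n=\frac{T_n(\psi)}{T_n(\varphi)}\in[0,\infty],\qquad R_n=e^{(|S|+1)\theta\beta_n}.$$

**Lemma 8.** *Suppose that $r_n\le R_n$. There are nonnegative variables $r',r''$ such that $r_{n+1}\le r'+r''$ outside an event of $\mathbb P_n$-probability at most $2\exp(-ce^{\theta\beta_n})$, and*
$$\mathbb E_nr'\le\gamma e^{-2b\theta}r_n,\qquad \mathbb E_nr''\le C,\qquad \mathbb P_n(r''>0)\le\frac{C_1e^{b\bar H}\Lambda}{\beta_n}+e^{-\kappa N_n/8}.$$
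*Here $C_1$ depends only on $K,L,\nu$ and $b$.*

*Proof.* We have $T_n(1)\ge N_n$, $T_n(\varphi)\ge cT_n(1)/R_n$ and $w_n(S)\le CT_n(1)$.

The terms of $\widehat T_n(\varphi)$ that come from particles in $W$ are independent and at most $Ce^{\theta\beta_n}$. Their sum has mean $\rho(W)T_n(\varphi)\ge cN_n/R_n$. Suppose that this sum is at least $\alpha$ times its mean. Then, under $\mathbb P_n^+$, the variable $T_{n+1}(\varphi)$ is a sum of independent terms at most $Ce^{\theta\beta_n}$, and by (5) its mean is at least $cN_n/R_n$.

By (11), $N_ne^{-\theta\beta_n}/R_n\ge e^{\theta\beta_n}$. Two applications of (3) now show that, outside an event of the stated probability,
$$T_{n+1}(\varphi)\ge\Delta_n,\qquad\text{where}\quad\Delta_n=\alpha^2\rho(W)\,T_n(\varphi)\,\frac{N_{n+1}}{w_n(S)}.$$

Write $T_{n+1}(\psi)=T'+T''$, where $T'$ counts the children of particles outside $W$ and $T''$ counts the children of particles in $W$. Put $r'=T'/\Delta_n$ and $r''=T''/\Delta_n$. The computation that gives (5) yields
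$$\mathbb E_nr'\le\frac{\rho'\,r_n}{\alpha^2\rho(W)},\qquad \mathbb E_nr''=\frac{T_n(1_WQ\psi)}{\alpha^2\rho(W)T_n(\varphi)}\le C.$$
Finally, $r''>0$ requires the selection of a move out of $W$. These moves have total weight at most $N_ne^{-D_W\beta_n}\max g$. Apply (4) and (11). ∎

**Lemma 9.** *From any configuration, $\mathbb P_n(r_{n+|S|}\le C)\ge ce^{-|S|\theta\beta_n}$.*

*Proof.* Call $T_k(1_x)/T_k(1)$ the share of $x$ at time $k$. Suppose that $x$ has share $\phi>0$ and that $y\sim x$. We claim that, with probability at least $c\phi e^{-\theta\beta_k}$, the share of $y$ at time $k+1$ is at least $c\phi$.

By (3), with probability at least $\kappa/8$, at least $\kappa X_k(x)/2$ particles at $x$ propose $y$. Work on this event, and put
$$\bar T=\mathbb E_k^+T_{k+1}(1)\ge N_{k+1},\qquad\mu=\mathbb E_k^+X_{k+1}(y).$$
By (5), $\mu e^{\beta_{k+1}H(y)}\ge c\phi\bar T$. Hence $\mu\ge c\phi e^{-\theta\beta_k}$ by (11). By (3), the event $F=\{X_{k+1}(y)\ge\mu/2\}$ has $\mathbb P_k^+$-probability at least $c\phi e^{-\theta\beta_k}$.

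The draws are independent, so conditioning one of them to differ from $y$ cannot increase the probability of $F$. Therefore $\mathbb E_k^+[T_{k+1}(1_{S\setminus\{y\}})\mid F]\le\bar T$. Given $F$, this sum is at most $2\bar T$ with probability at least $1/2$. This proves the claim.

Some state has share at least $1/|S|$. Join it to $W$ by a path with exactly $|S|$ steps, repeating states if necessary, and apply the claim at each step. If a state of $W$ has share at least $c$, then $r\le C$. ∎

**Theorem 5.** *Assume (10) and (11). There is a constant $C_0$, depending only on $K,L,\nu,W$ and $b$, such that the following holds with $\varepsilon=C_0e^{b\bar H}\theta\Lambda$. Suppose that $\beta_n\to\infty$, take any initial configuration, and put*
$$\ell=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,\eta_k(S\setminus W).$$

*(a) If $\sum_ne^{-|S|\theta\beta_n}=\infty$, then $\ell\le\varepsilon$.*

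*(b) If $\varepsilon<1$, then $\ell<1$, whatever the speed of cooling.*

*For constant schedules satisfying (11), the equilibrium mean of $\eta(S\setminus W)$ is at most $\varepsilon+o(1)$ as $\beta\to\infty$.*

*Proof.* We first show that $r_n$ rarely exceeds $R_n$. Put $z_n=\min(1,r_n/R_n)$. If $z_n<1$, Lemma 8 gives $\mathbb E_nz_{n+1}\le\gamma z_n+C/R_n$. In all cases, therefore, $\mathbb E_nz_{n+1}\le z_n+C/R_n$. Using these bounds when $z_n<1$, and Lemma 9 when $z_n=1$, we get
$$\mathbb Ez_{n+|S|}\le\big(1-ce^{-|S|\theta\beta_n}\big)\mathbb Ez_n+Ce^{-(|S|+1)\theta\beta_n}.\tag{12}$$
This has three consequences.

- Under the hypothesis of (a), $\mathbb Ez_n\to0$, by (6) applied to each residue class modulo $|S|$.
- If all particles lie in $W$ at a late time $n_0$, then $\mathbb Ez_n\le Ce^{-\theta\beta_{n_0}}$ for all $n\ge n_0$.
- In equilibrium, $\mathbb Ez\le Ce^{-\theta\beta}$.

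Now put
$$\tilde r_n=e^{2\theta\beta_n}\min(r_n,R_n),\qquad\Phi_n=\log(1+\tilde r_n),$$
so that $0\le\Phi_n\le(|S|+3)\theta\beta_n+1$. If $z_n=1$, then $\Phi_{n+1}\le\Phi_n+C$.

If $z_n<1$, we use Lemma 8. When $r''=0$ and the exceptional event does not occur, $\Phi_{n+1}\le\log(1+e^{2\theta\beta_{n+1}}r')$. Otherwise we use the deterministic bound on $\Phi_{n+1}$. By Jensen's inequality,
$$\mathbb E_n\Phi_{n+1}\le\log(1+\gamma\tilde r_n)+C_1(|S|+3)e^{b\bar H}\theta\Lambda+o(1).$$
Put $c_1=\log\frac2{1+\gamma}$ and $C_0=C_1(|S|+3)/c_1$. If $\tilde r_n\ge1$, then $\log(1+\gamma\tilde r_n)\le\Phi_n-c_1$. Hence
$$\mathbb E\Phi_{n+1}-\mathbb E\Phi_n\le-c_1\mathbb P(\tilde r_n\ge1)+C\,\mathbb Ez_n+c_1\varepsilon+o(1).\tag{13}$$

If $\tilde r_n<1$, then
$$X_n(S\setminus W)\le CT_n(\psi)\le Ce^{-2\theta\beta_n}T_n(\varphi)\le Ce^{-\theta\beta_n}N_n.$$
Summing (13) and using $\Phi_n\ge0$ therefore gives $\ell\le\varepsilon+C\limsup_n\mathbb Ez_n$. This proves (a).

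For (b), choose $n_0$ so large that $\varepsilon+Ce^{-\theta\beta_{n_0}}<1$. All particles lie in $W$ at time $n_0$ with positive probability, and we apply the bound conditionally on this event. In equilibrium the left-hand side of (13) vanishes, which gives the last assertion. ∎

The set $W$ may or may not contain $x_*$. The selected well is determined by (10), which involves the numerical values of $L$. Between the two windows, convergence therefore cannot be decided from $H$ and the neighborhood structure alone, in contrast with Hajek's theorem.

## 5 Proofs of the main theorems

We first exclude populations of order $\beta_n$ or less. We then combine this with Theorems 3, 4 and 5.

All the counterexamples live on $S=\{0,1,2\}$, with
$$K=L=\begin{pmatrix}\epsilon&1-\epsilon&0\\ \epsilon&\epsilon&1-2\epsilon\\0&\epsilon&1-\epsilon\end{pmatrix},\qquad H(0)=0,\quad H(1)=\Delta+h,\quad H(2)=\Delta.\tag{14}$$
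Here $0<\epsilon<1/2$ and $\Delta,h>0$. We take for $\nu$ the reversible law of $K$, so that $g=1$. The critical depth is $h$.

**Proposition 1.** *Let $B<\infty$, and take $\Delta=1$ and $h=d$ in (14). For some $\epsilon$ depending only on $B,b,d$, the following holds. If $\beta_n\to\infty$ and $N_n\le B\beta_n$ for large $n$, then $\liminf_n\mathrm{err}_n>0$. Moreover $\mathrm{err}(\beta,N)\ge1/2$ whenever $N\le B\beta$ and $\beta$ is large.*

*Proof.* Choose $\epsilon$ so small that
$$\varrho=(1-2\epsilon)^{1+e^b}\ge\max\{8\epsilon,\ e^{-d/(2B)}\}.$$
With probability at least $\varrho^{N_n}$, every proposal at times $n$ and $n+1$ is one of $0\to1$, $1\to2$ and $2\to2$. In that case all particles are at $2$ at time $n+2$, whatever $\xi_n$ is.

Suppose now that all particles are at $2$ at time $n$. If at least one of them proposes to stay, an uphill move is selected with probability at most $CN_n^2e^{-d\beta_n}$. So the probability of leaving this configuration within two steps is at most
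$$2\epsilon^{N_n}+CN_n^2e^{-d\beta_n}\le\tfrac12\varrho^{N_n}$$
for large $\beta_n$.

Let $\alpha_n$ be the probability that some particle is not at $2$. We have shown that
$$\alpha_{n+2}\le(1-\varrho^{N_n})\alpha_n+\tfrac12\varrho^{N_n}\le\max(\alpha_n,1/2).$$
Since $\alpha_n<1$ for $n\ge2$, we get $\limsup_n\alpha_n<1$. In equilibrium we get $\alpha\le1/2$. Finally, $\mathrm{err}_n\ge1-\alpha_n$. ∎

*Proof of Theorem 1.* Consider a model with $d^*\le d$. Under (I), condition (7) holds for large $n$ and $\sum N_ne^{-d^*\beta_n}=\infty$, so Theorem 3 gives convergence. Under (II), $\lambda_n\to\infty$ and $N_n\ge\beta_n$ for large $n$. Applying (9) from a late starting time gives convergence.

Suppose that neither condition holds. Since (II) fails and the schedule is regular, there is $\Lambda<\infty$ such that $\beta_nN_ne^{-d\beta_n}\le\Lambda$ for large $n$. In particular $a=\lim(\log N_n)/\beta_n\le d$. There are three cases.

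1. The limit of $N_n/\beta_n$ is finite. Then Proposition 1 applies.

2. We have $N_n/\beta_n\to\infty$ and $a=0$. Since (I) fails, $\sum N_ne^{-d\beta_n}<\infty$. By Theorem 3, convergence fails on any model (14) with $h=d$.

3. We have $0<a\le d$. In (14) take $\epsilon=1/8$ and $h=\min(a+\Delta,d)$. Put $W=\{2\}$ and $\theta=3\Delta$. Then
$$\rho(W)=\frac78>\frac{1+\sqrt7}8=\rho(\{0,1\}),$$
so (10) holds. Also $D_W=h$, $a\le\bar H\le d+\Delta$ and $\bar H-\theta\le a-\Delta$. Thus (11) holds for large $n$ if $\Delta$ is small. Since $C_0$ does not depend on $H$, we also have $\varepsilon=3C_0e^{b\bar H}\Lambda\Delta<1$ if $\Delta$ is small. By Theorem 5(b), convergence fails.

In each case the model has three points, $K=L$ and $d^*\le d$, and it does not depend on the selection rule. ∎

*Proof of Theorem 2.* Suppose that the minimum tends to zero, and consider a model with $d^*\le d$. Every sequence $\beta\to\infty$ has a subsequence along which one of the two terms tends to zero. If it is the first term, Theorem 3 gives $\mathrm{err}(\beta,N)\le CNe^{-\delta\beta}\to0$. If it is the second, we apply (9) to the stationary process and let $n\to\infty$. This gives $\mathrm{err}(\beta,N)\le C/\lambda\to0$.

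Conversely, suppose that both terms stay bounded away from zero along a sequence $\beta\to\infty$. Then $\beta Ne^{-d\beta}\le\Lambda$ for some finite $\Lambda$. Along a subsequence, either $N/\beta$ is bounded or $(\log N)/\beta\to a\in(0,d]$. In the first case Proposition 1 gives a model with $\mathrm{err}(\beta,N)\ge1/2$. In the second we use the model of case 3 above, and the last assertion of Theorem 5 gives $\liminf\mathrm{err}(\beta,N)\ge1-\varepsilon>0$ along the subsequence. ∎
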